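# Reinforcement Learning Under Linear Value Realizability and Full Coverage: The Limits of Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) is sample-efficient when the optimal value function $Q^*$ is realizable, the optimal density ratio is bounded and realizable, and $Q^*$ has an action gap. We ask whether the density-ratio model becomes unnecessary when the rest of the problem is made much more favorable. It does not. We construct problems with two actions in which $Q^*$ is *linear* in known features and has a constant gap, a known behavior policy covers *every* policy, and the learner may interact *online*. Learning still takes $\exp(\exp(\Omega(\sqrt{\log N})))$ episodes, where $N$ bounds the dimension, horizon and concentrability coefficient. This excludes every polynomial or quasi-polynomial guarantee. In the same access model, realizability of a single density ratio gives a polynomial guarantee with no value class and no gap. Without online access, none of the three original assumptions can be removed, even if the data consist of complete trajectories.

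## 1 Introduction and Related Works

A central aim of RL theory is to learn from two assumptions: the data cover the relevant states, and the function class contains the optimal value function. Chen and Jiang (2019) conjectured that these are insufficient offline. Foster et al. (2022) proved this for datasets of independent transitions, and Jia et al. (2024) extended the obstruction to policy evaluation from trajectories. Liu et al. (2026) showed that, under partial coverage, even adding Bellman completeness is not enough.

Positive results therefore assume more. Xie and Jiang (2021) strengthen coverage to a condition on individual transitions. Zhan et al. (2022) realize the primal and dual solutions of a regularized problem. Chen and Jiang (2022), whose work is our starting point, realize $Q^*$ and the density ratio $w^*$ of the optimal policy, and assume an action gap. They also show how online episodes can supplement the data. A ratio model is a substantial requirement, because the ratio depends on both the dynamics and the data distribution.

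There are two natural ways to try to do without it. The first is **interaction**. Under all-policy coverage, online RL is tractable given Bellman completeness (Xie et al., 2023), given $Q^*$ and the ratios between all pairs of policies (Amortila et al., 2024), or given $Q^*$ and a simulator that can revisit states (Mhammedi et al., 2024).

The second is **linearity**. A linear $Q^*$ is insufficient by itself (Weisz et al., 2021, 2022), even with a gap (Wang et al., 2021). However, those hard instances have exponentially many reachable state-action pairs that no distribution covers well. With coverage and trajectory data, linearity of the value functions of all policies is sufficient (Tkachuk et al., 2024).

Our main result is that these two remedies fail even when combined with each other and with a gap. The difficulty in proving this is that linearity and coverage restrict a hard instance in opposite ways. Linear lower bounds keep a long guess about the unknown parameter in the state. Coverage with coefficient $C$ allows the state to retain only about $\log C$ bits chosen by the learner. We show how to test a long guess without ever storing it, while every optimal action value remains exactly linear.

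Two further results complete the picture. Every row of the following table assumes that an optimal policy is covered.

| Assumptions | Offline trajectories | With online access |
|---|---|---|
| $Q^*$ and gap | hard (Theorem 1) | **hard, even for linear $Q^*$ with all policies covered (Theorem 1)** |
| $Q^*$ and $w^*$ | hard (Theorem 3) | polynomial (Theorem 2) |
| $w^*$ and gap | hard (Theorem 3) | polynomial (Theorem 2) |
| $Q^*$, $w^*$ and gap | polynomial (Chen and Jiang, 2022) | polynomial |

**Paper Organization.** Section 2 fixes notation. Section 3 builds the process behind the lower bound, and Section 4 states the main theorem. Sections 5 and 6 treat density ratios with and without online access. Section 7 compares our results with the closest work. Complete proofs are in the appendices.

## 2 Preliminaries

**Markov Decision Processes (MDPs).** An MDP has finite layered state spaces $\mathcal X_0,\dots,\mathcal X_{H-1}$, a fixed initial state $x_0$, and deterministic rewards in $[0,1]$. A Markov policy $\pi$ has return $v^\pi$, action values $Q^\pi_h$ and state-action occupancies $d^\pi_h$. Stars denote optimal quantities. As in Chen and Jiang (2022), $\mathrm{gap}(Q^*)$ is the minimum over all states of the difference between the two largest action values. A tie makes the gap zero.

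**Offline and Online Access.** The learner knows a behavior policy $\pi_b$. We write $d^D_h=d^{\pi_b}_h$ and $w^\pi_h=d^\pi_h/d^D_h$, with $0/0=0$. An *offline* learner receives independent complete trajectories of $\pi_b$. An *online* learner runs episodes from $x_0$ and chooses each action using everything it has seen. In particular, it can generate offline data, or follow $\pi_b$ to any layer and continue as it likes. Both learners output a Markov policy $\hat\pi$.

**Function Approximation.** Value classes $\mathcal F=\prod_h\mathcal F_h$ and weight classes $\mathcal W=\prod_h\mathcal W_h$ consist of functions of state-action pairs. Realizability means $Q^*\in\mathcal F$, or $w^*:=w^{\pi^*}\in\mathcal W$ for an optimal policy $\pi^*$.

## 3 Construction

We first build a process whose dynamics do not depend on the unknown parameter $\theta$. At each step it promises the learner a future payoff that is a function of $\theta$. The promise is eventually reduced to zero. It is nevertheless honored in expectation for every $\theta$ that the learner has not effectively guessed. Section 4 turns these promises into optimal action values.

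### 3.1 Parameters and Promises

For a sufficiently large integer $m$, set

$$k=2^m,\quad q=k^4,\quad K=q^{2m+4},\quad \eta=\frac1{128k^3},\quad \tau=\frac\eta{12},\quad \lambda=1-3\tau,$$

$$\beta_0=\tfrac12+\eta,\qquad \beta_1=\dots=\beta_k=\tfrac1{2k},\qquad \rho=\lambda\sum_{i=0}^k\beta_i\ \ge\ 1+\tfrac\eta2 .$$

Let $\mathbb F$ be the field with $q$ elements, and let $\Theta$ be the set of the $q^k$ multilinear polynomials $\theta:\mathbb F^m\to\mathbb F$. A *curve* is a polynomial map $\gamma:\mathbb F\to\mathbb F^m$ of degree at most 4. The restriction $\theta\circ\gamma$ belongs to the set $\Sigma$ of univariate polynomials of degree at most $4m$. Define

$$\mathcal L=\operatorname{span}\{\theta\mapsto\mathbf 1[\theta\circ\gamma=\sigma]:\ \gamma\text{ a curve},\ \sigma\in\Sigma\}\subseteq\mathbb R^\Theta .$$

This space has dimension at most $q^{9m+1}$. It contains every function of a single restriction $\theta\circ\gamma$, and hence every function of the values of $\theta$ at four points.

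**Definition 1 (Scheme).** A *scheme* is a controlled Markov chain with $T$ steps, actions $\{0,1\}$, and states $(s_h,z_h)$. The part $s_h$ is public and the part $z_h$ is private. Each pair $(s,a)$ has a *payment* $c(s,a)\in\mathbb R$ and a *promise* $f(s,a)\in\mathcal L$. Put $V(s)=\max_a f(s,a)$ pointwise on $\Theta$, with $V(s_T)=0$. The *defect* at step $h$ is the function

$$D_h=f(s_h,a_h)-c(s_h,a_h)-\mathbb E[V(s_{h+1})\mid s_0,a_0,\dots,s_h,a_h].$$

Here actions are chosen by a *public strategy*, which sees only the public history. The conditional expectation is the same for all such strategies.

Payments are zero unless stated. Many steps involve no real decision. At a *chance step* with promise $g$ and payment $c$, both actions have the same transition. Action 0 has promise $g$ and payment $c$, and action 1 has promise $g-1$ and payment $c-1$.

A *ticket* $F:\Theta\to[0,1]$ is specified by four anchor points in $\mathbb F^m$, not necessarily distinct, and a table $\mathbb F^4\to[0,1]$. The table is applied to the values of $\theta$ at the anchors.

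The scheme runs in *epochs*, each made of *rounds*. It holds a working ticket $F$, a stock of $\ell$ copies of a ticket $F_0$, and a noise table $Z:\mathbb F^m\times\mathbb F\to\mathbb Z$. Write

$$\langle Z\rangle(\theta)=\sum_p Z(p,\theta(p)),\qquad \Gamma=\rho\ell F_0+\langle Z\rangle .$$

Each round begins with promise $\Gamma+\rho F$.

### 3.2 One Round

A round converts $\rho F$ into a new ticket of weight 1, plus noise that is independent of the learner's actions.

On entering the round, the scheme privately draws a uniform index $j\in\{1,\dots,k\}$ and independent uniform subsets $B_1,\dots,B_k\subseteq\mathbb F$. It sets a private bit $\omega=1$. It then performs audits $i=0,\dots,k$, a reveal step, and a bet.

**Audits.** Audit $i$ replaces the portion $\beta_i\lambda F$ of the promise by a function $M_i$, defined below. The rest of the promise is

$$\Gamma_i=\Gamma+\sum_{i'<i}M_{i'}+\lambda F\sum_{i'>i}\beta_{i'} .$$

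Fix distinct $t_1,\dots,t_4\in\mathbb F$, and let $t$ denote a uniform element of $\mathbb F\setminus\{t_1,\dots,t_4\}$.

1. *Curve* (chance step with promise $\Gamma_i+\beta_i\lambda F$). Draw a uniform curve $\gamma$ that passes through the anchors of $F$ at $t_1,\dots,t_4$. For $\sigma\in\Sigma$, let $F[\sigma]$ be the table of $F$ evaluated at $(\sigma(t_1),\dots,\sigma(t_4))$, and put
$$c_\sigma=\lambda F[\sigma]-1,\qquad u_\sigma(\theta)=c_\sigma+\Pr\nolimits_t[\theta(\gamma(t))=\sigma(t)].$$
Add a default option $\bot$ with $u_\bot=c_\bot=-\tau$. Order $\Sigma\cup\{\bot\}$ with $\bot$ last.

2. *Offers* (exactly $|\Sigma|$ steps). Offer the elements of $\Sigma$ in order. Accepting $\sigma$ has promise $\Gamma_i+\beta_iu_\sigma$. Declining it has promise $\Gamma_i+\beta_i\max_{\sigma'>\sigma}u_{\sigma'}$. After an acceptance, the remaining steps are chance steps that change nothing. The *outcome* $\sigma$ is the accepted offer, or $\bot$ if there is none.

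3. *Check and mask* (chance step with promise $\Gamma_i+\beta_iu_\sigma$ and payment $\beta_ic_\sigma$). Draw $t$ and put
$$p_i=\gamma(t),\qquad v_i=\sigma(t),\qquad y_i(\theta)=\mathbf 1[\theta(p_i)=v_i].$$
If $\sigma=\bot$, put $v_i=\bot$, so that $y_i=0$. Draw tables $b_i,b_i':\mathbb F\to\{-1,1\}$, with all entries independent and
$$\mathbb E\,b_i(v)=-\mathbb E\,b_i'(v)=\beta_i\big(\mathbf 1[v=v_i]-\tfrac12\big).$$
The table $b_i$ is public and $b_i'$ is private. Define
$$M_i(\theta)=b_i(\theta(p_i))+\tfrac{\beta_i}2,\qquad M_i'(\theta)=b_i'(\theta(p_i))-\tfrac{\beta_i}2 .$$
If $i\in\{0,j\}$, store $v_i$ privately. If $1\le i<j$ and $v_i\in B_i$, flip $\omega$. Erase $\sigma$, and erase $v_i$ unless it was stored.

Given $(p_i,v_i)$, the masks satisfy

$$\mathbb E M_i=\beta_iy_i,\qquad \mathbb E M_i'=-\beta_iy_i. \tag{1}$$

Their sum forgets the learner's answer exactly. The table $\zeta_i=b_i+b_i'$ has independent entries in $\{-2,0,2\}$, and

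$$\Pr[\zeta_i(v)=2]=\Pr[\zeta_i(v)=-2]=\tfrac14\big(1-\beta_i^2/4\big)\quad\text{whatever } v_i \text{ is}. \tag{2}$$

**Reveal.** This is a chance step with promise $\Gamma+\sum_iM_i$. Add $\zeta_i$ to the row $Z(p_i,\cdot)$ for each $i$, and erase all the $b_i$ and $b_i'$. This changes $\Gamma$ to

$$\Gamma'=\Gamma+\sum_i(M_i+M_i').$$

Publish $j$, the sets $B_i$, and $(v_0,v_j,\omega)$. Draw a public uniform $r\in\{0,\dots,k-1\}$.

**Bet.** Define the following functions of $\theta$:

$$Y=y_0(1-y_j),\qquad S=\omega+\sum_{1\le i<j}\mathbf 1[\theta(p_i)\in B_i],$$

$$G_a=\frac{y_0+y_j}2+k\eta\Big[16ka\big(Y(S-2r)-\tfrac14\big)-Y(4S^2+6S+1)\Big].$$

Action $a$ has promise $\Gamma'+G_a$ and payment $-4k^2\eta a$. The scheme then draws independent uniform $i,i'\in\{1,\dots,k\}$. With $S_i=\omega+k\,\mathbf 1[i<j,\ \theta(p_i)\in B_i]$, it forms

$$F'=\frac{y_0+y_j}2+k\eta Y\big[16ka(S_i-2r)-4S_iS_{i'}-6S_i-1\big].$$

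Lemma 2 shows that $F'$ is a ticket with anchors $p_0,p_j,p_i,p_{i'}$. With probability $1/\rho$, the next round starts with $F=F'$. Otherwise $F'$ is *discarded*. After a discard, if $\ell>0$, the next round starts with $F=F_0$ and $\ell$ reduced by one. If $\ell=0$, the epoch closes.

The bet is where weight is gained. Its expected value is $\sum_i\beta_iy_i$, of total weight $1+\eta$, unless all $k+1$ answers are correct. Yet the resulting ticket has range $[0,1]$, because the correction term is active only when $(y_0+y_j)/2=1/2$.

### 3.3 Epochs and Memory

An epoch with ticket $F_0$ starts with $F=F_0$, $\ell=K-1$ and $Z=0$. Its initial promise is therefore $\rho KF_0$.

**First step.** Split $\mathbb F$ into equal halves $I_0,I_1$. At $s_0$, action $a$ starts an epoch with $F_0=\mathbf 1[\theta(0)\in I_a]$ and has promise $\rho KF_0$.

**Closing an epoch.** This is a chance step with promise $\langle Z\rangle$ and payment $-\sum_{p,v}\max\{-Z(p,v),0\}$. Select $(p,v)$ with probability $|Z(p,v)|/(\rho K)$. Start a new epoch with ticket $\mathbf 1[\theta(p)=v]$ if $Z(p,v)>0$, and with ticket $\mathbf 1[\theta(p)\ne v]$ otherwise. With the remaining probability, *halt*. A halted scheme stores only the time and performs chance steps with promise zero.

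The noise grows like $\sqrt K$ while the stock has size $K$. This is why halting is likely at each closing.

**Aborting.** The scheme aborts in three situations:

- an epoch is about to exceed $6K/\eta$ rounds;
- a closing step has $\|Z\|_1>K/2$;
- epoch $k+3$ is about to begin.

An abort replaces the step that was due by a chance step with the same promise, after which the scheme halts. We fix $T=q^{O(m)}$ larger than the longest possible run.

**What the state stores.** The *tape* consists of all random draws so far other than the $b_i,b_i'$, together with the sums $\zeta_i$. The state consists of:

- the time and the tape;
- the masks $b_i,b_i'$ of the current round, until they are erased;
- a *register* holding the first action, the values $(v_0,v_j,\omega,a)$ of the last completed round, the values $(v_0,v_j,\omega)$ of the current round so far, and any offer accepted in the audit in progress.

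The current round's $j,B_i,b_i',\zeta_i,v_0,v_j,\omega$ are private until the reveal step. Everything else is public. The public state determines all promises and payments. The learner may of course remember what the state erases.

## 4 Main Result

We grant the learner the following assumptions.

**Assumption 1 (Linear realizability).** For a known map $\phi$ into $[0,H]^d$, there is $\vartheta\in[-1,1]^d$ with $Q_h^*(x,a)=\langle\phi(x,a),\vartheta\rangle$ for all $h,x,a$.

**Assumption 2 (All-policy concentrability).** For every policy $\pi$ and all $h,x,a$, we have $d_h^\pi(x,a)\le C\,d^D_h(x,a)$.

**Assumption 3 (Gap).** $\mathrm{gap}(Q^*)\ge1/2$.

**Theorem 1 (Linearity, coverage and a gap do not suffice).** *For every sufficiently large $m$ there are $d,H,C\le2^{O(m^2)}$ and a finite family of two-action MDPs, with common $\phi$ and $\pi_b$, that satisfy Assumptions 1–3 and have the following property. For every online learner that uses at most $2^{2^m}/8$ episodes, some MDP in the family has*

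$$\Pr\big[v^{\hat\pi}\le v^*-\tfrac12\big]\ge\tfrac14 .$$

In terms of $N=\max\{d,H,C\}$, the lower bound is $\exp(\exp(\Omega(\sqrt{\log N})))$. This eventually exceeds $\exp((\log N)^c)$ for every constant $c$.

The family has at most $|\Theta|$ different optimal value functions, and $\log|\Theta|=O(m2^m)$. The theorem therefore also applies to finite value classes. In particular, ratio realizability in Chen and Jiang (2022) cannot be weakened to boundedness of the ratio. Likewise, completeness in Xie et al. (2023) cannot be weakened to realizability, even for linear functions with a gap.

The proof rests on three properties of the scheme.

**Proposition 1 (Properties of the scheme).** *There are $U,\ 1/\Delta,\ C_0\le q^{O(m)}$ such that the following hold.*

1. *Promises and payments are bounded by $U$ in absolute value. For all $s$ and $\theta$, the two promises at $s$ differ by at least $\Delta$. At $s_0$, each action has the larger promise for exactly half of $\Theta$.*
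2. *For any public strategy and an independent uniform $\theta$, we have $\Pr[\exists h:\ D_h(\theta)\ne0]\le2^{-k}$.*
3. *There is a policy $\pi_b(a\mid s)\ge1/C_0$ such that every strategy $\pi$, including those that see the private state, satisfies*
$$\Pr\nolimits^\pi[s_h=s,z_h=z]\le C_0\Pr\nolimits^{\pi_b}[s_h=s,z_h=z]\quad\text{for all }h,s,z.$$

**Proof sketch of Theorem 1.** The MDP runs the scheme until a uniformly random time and then exits to a good or a bad sink. The probability of the good sink encodes the Bellman residual of the promises at $\theta$. This makes $Q^*$ an affine rescaling of the promise. Part 1 of Proposition 1 then gives the gap, and part 3 gives coverage. A random relabeling of states conceals the private part. Given the public history, the exit depends on $\theta$ only through the defect, which is almost always zero by part 2. The full proof is in Appendix A.

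## 5 Learning from One Density Ratio with Online Access

In the access model of Theorem 1, a weight class is sufficient by itself. For a weight function $w$, write $\bar w(x)=\sum_a\pi_b(a\mid x)w(x,a)$.

**Algorithm 1.** The inputs are a class $\mathcal W$ with values in $[0,C]$, a sample size $n$ and a step size $\alpha$. For $h=H-1,\dots,0$, repeat the following for $t=1,\dots,n$.

1. Put $P_t(w)\propto\exp\big(\alpha\sum_{t'<t}g_{t'}(w)\big)$ on $\mathcal W_h$, and let $w_t=\sum_wP_t(w)\,w$.
2. Put $\pi_t(a\mid x)=\pi_b(a\mid x)w_t(x,a)/\bar w_t(x)$, using $\pi_b$ where the denominator vanishes.
3. Run two episodes that follow $\pi_b$ before layer $h$ and $\hat\pi$ after it. At layer $h$, the first uses $\pi_b$ and the second uses $\pi_t$. Record their layer-$h$ pairs $(x,a)$, $(x',a')$ and their returns $G$, $G'$ from layer $h$ onward.
4. Put $g_t(w)=\big(w(x,a)G-\bar w(x')G'\big)/(CH)$.

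After these $n$ iterations, set $\hat\pi_h=\frac1n\sum_t\pi_t$.

The algorithm combines policy search by dynamic programming (Bagnell et al., 2003) with the sleeping-experts method (Blum and Mansour, 2007), as used in multi-group learning (Tosh and Hsu, 2022). It never tests whether a weight function is a valid ratio. Instead, it makes the average advantage small under all candidate weightings at once.

**Theorem 2 (One ratio suffices online).** *Let $C\ge1$, $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $\iota=\log(2|\mathcal W|H/\delta)$. Run Algorithm 1 with $n=\lceil16C^2H^4\iota/\varepsilon^2\rceil$ and $\alpha=\sqrt{\iota/n}$, using $2nH$ episodes. With probability at least $1-\delta$, every policy $\pi$ satisfies*

$$v^{\hat\pi}\ge v^\pi-\varepsilon-H\sum_{h}\min_{w\in\mathcal W_h}\|w\,d^D_h-d^\pi_h\|_1 .$$

If $w^*\in\mathcal W$, the output is $\varepsilon$-optimal. If no optimal policy is covered, the output still competes with every policy whose ratio lies in $\mathcal W$. The proof is in Appendix B.

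## 6 Necessity of All Three Assumptions Offline

Theorem 1 shows that the weight class cannot be removed from the guarantee of Chen and Jiang (2022). They showed that their own algorithm can fail without a gap. The next result extends that failure to all offline learners, and shows that the value class is needed too.

**Theorem 3 (Offline lower bounds with a realizable ratio).** *For $H\ge5$ there are two families of two-action MDPs with uniform $\pi_b$. In both, $w^*\in\mathcal W$, $|\mathcal W_h|\le2$, and the weights lie in $[0,8]$. In addition:*

- *(a) in the first family, $Q^*\in\mathcal F$ with $|\mathcal F_h|\le2$;*
- *(b) in the second family, $\mathrm{gap}(Q^*)\ge1/(4H)$.*

*For each family and every offline learner given at most $2^{H-5}$ trajectories, some member has $\Pr[v^{\hat\pi}\le v^*-1/8]\ge1/8$.*

In family (a), every suboptimal action loses exactly 1. Thus the more common gap condition, which permits ties, would not suffice. The proof is in Appendix C.

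## 7 Discussion and Conclusion

Value functions and density ratios look symmetric in off-policy evaluation. For policy learning with online access they behave very differently. One realizable ratio is enough, whereas a realizable $Q^*$ is not, even with linearity, a gap and coverage of all policies.

The closest lower bounds form two groups.

1. Weisz et al. (2021, 2022) and Wang et al. (2021) treat linear $Q^*$ with growing action sets and without coverage. Shrinking the informative part of the value is an idea of Weisz et al. Preserving a gap by shrinking the survival probability is due to Wang et al.
2. Foster et al. (2022) and Jia et al. (2024) have coverage but no interaction. Krishnamurthy et al. (2025) and Li (2026) allow rollouts from a covering distribution, but give the learner a policy class and no value class. We use the random relabeling found in these works and in Sekhari et al. (2021). Correcting Bellman equations through terminal outcomes follows Foster et al. and Jia et al.

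The audits adapt polynomial checks from interactive proofs (Babai et al., 1991; Lund et al., 1992). The masks are randomized responses (Warner, 1965), and $\omega$ is the standard one-bit equality fingerprint (Kushilevitz and Nisan, 1997). To our knowledge, the bet and the use of cancelling masks to restore coverage are new.

Theorem 1 has two limitations. First, its bound is smaller than exponential in $d$. The loss comes from the audits, which use $k^{O(\log k)}$ features to reach error $1/\mathrm{poly}(k)$. We do not know the true growth rate. Second, it concerns learners that cannot revisit a state at will. This restriction is unavoidable, since Mhammedi et al. (2024) give a polynomial guarantee when revisits are allowed.

## Appendix A Proof of the Main Result

### A.1 Helper Lemmas

Consider a family of MDPs with states $(s,z)$, where $z$ lies in a finite set $\mathcal Z$ and rewards depend only on $(s,a)$. For a permutation $\Pi$ of $\mathcal Z\times\{1,\dots,L\}$, the *relabeled* MDP presents $(s,z)$ as $(s,\Pi(z,u))$, with a fresh uniform $u\in\{1,\dots,L\}$. This is a fully observed MDP, because the label determines $z$. States with no private part receive no label.

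**Lemma 1 (Labels are uninformative).** *For every learner that uses $n$ episodes of the relabeled MDPs, there is a learner that sees only public states and rewards with the following property. For every member of the family and uniform $\Pi$, the outputs of the two learners are within total variation distance $(nH)^2/L$.*

*Proof.* Drawing all the indices $u$ without replacement changes the law of the interaction by at most $(nH)^2/L$. After this change, every pair $(z,u)$ is new. Exposing $\Pi$ one value at a time shows that each label is uniform among the unused labels, whatever $z$ is. The second learner generates such labels itself. ∎

**Lemma 2 (The bet).** *The function $F'$ is a ticket, and $\mathbb E_{i,i'}F'=G_a+4k^2\eta a$. Moreover, for fixed $(p_i,v_i)_{i=0}^k$,*

$$\mathbb E_{j,B,r}\max_aG_a=\sum_{i=0}^k\beta_iy_i-\eta\prod_{i=0}^ky_i .$$

*Proof.* For any values at the four anchors, $0\le S_i\le k+1$. The bracket in the definition of $F'$ therefore has absolute value at most

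$$32k^2+4(k+1)^2+6(k+1)+1\le64k^2=\frac1{2k\eta}.$$

When $Y=1$ we have $(y_0+y_j)/2=1/2$, and when $Y=0$ the correction vanishes. Hence the table of $F'$ takes values in $[0,1]$. The variables $S_i,S_{i'}$ are independent with mean $S$, which gives the first identity.

For integers $0\le S\le k$,

$$16\sum_{r=0}^{k-1}\big(S-2r-\tfrac14\big)_+=4S^2+6S+1-(-1)^S.$$

Indeed, the sum over $r$ equals $e^2+3e/4$ when $S=2e$, and $(e+1)^2-(e+1)/4$ when $S=2e+1$. Since $Y\in\{0,1\}$, it follows that

$$\mathbb E_r\max_aG_a=\frac{y_0+y_j}2-k\eta Y(-1)^S .$$

By the definition of $\omega$,

$$-(-1)^S=\prod_{1\le i<j}(-1)^{\mathbf 1[v_i\in B_i]+\mathbf 1[\theta(p_i)\in B_i]}.$$

The factors are independent. Factor $i$ equals 1 if $\theta(p_i)=v_i$, and otherwise has mean zero, including when $v_i=\bot$. The product therefore has mean $\prod_{1\le i<j}y_i$. Finally, average over $j$ and use

$$\sum_{j=1}^k(1-y_j)\prod_{1\le i<j}y_i=1-\prod_{i=1}^ky_i.\qquad ∎$$

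**Lemma 3 (The tape).** *Under any strategy, the conditional law of each tape entry given the whole past depends only on the earlier tape. The probability of aborting is at most $2^{-k-1}$.*

*Proof.* The tape determines the anchors, $Z$ and $\ell$. It also determines the schedule of steps, because the offer phase has fixed length. The only draws whose law depends on anything else are the masks, and their sums have the fixed law (2). This proves the first claim.

We bound the three causes of an abort in turn.

Each round ends in a discard with probability $1-1/\rho\ge\eta/3$. An epoch closes after $K$ discards. By Chernoff's bound, it needs more than $6K/\eta$ rounds with probability at most $e^{-K/4}$.

Within an epoch, each entry of $Z$ is a sum of at most $6K(k+1)/\eta$ martingale differences bounded by 2. Azuma's inequality gives

$$\Pr\Big[|Z(p,v)|>\frac K{2q^{m+1}}\Big]\le2\exp\Big(-\frac{q^2\eta}{192(k+1)}\Big)\le2e^{-k^3}.$$

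Thus the epoch closes with $\|Z\|_1>K/2$ with probability at most $2q^{m+1}e^{-k^3}$.

Each closing starts another epoch with probability at most $1/2$. Altogether, the probability of aborting is at most

$$(k+2)\big(e^{-K/4}+2q^{m+1}e^{-k^3}\big)+2^{-k-2}\le2^{-k-1}.\qquad ∎$$

### A.2 Proof of Proposition 1

**Part 1.** Every promise is a sum of functions that each depend on one restriction $\theta\circ\gamma$ or on at most four values of $\theta$. For the bet, this follows by expanding $S^2$. Hence all promises lie in $\mathcal L$. Promises and payments are bounded by $q^{O(m)}$, because $K$ and the number of rounds are.

Consider an audit, and let $\sigma^*=\theta\circ\gamma$. Any other polynomial in $\Sigma$ agrees with $\sigma^*$ on at most a fraction $4m/(q-4)\le\tau$ of the check positions. Therefore

$$u_{\sigma^*}(\theta)=\lambda F(\theta)\ge0,\qquad u_\bot=-\tau,\qquad u_\sigma(\theta)\le\lambda-1+\tau=-2\tau\ \text{ for all other }\sigma. \tag{3}$$

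When $\sigma^*$ is offered, accepting is better by at least $\beta_i\tau$. At every other offer, declining is better by at least $\beta_i\tau$.

At a bet, $Y(S-2r)$ is an integer, so the promises differ by at least $4k^2\eta$. At chance steps they differ by 1. At $s_0$ they differ by $\rho K$, and $\theta(0)$ is uniform when $\theta$ is. We may take $\Delta=\tau/(2k)$.

**Part 2.** We first check that the defect vanishes at every step other than reveals and aborts.

- At the first step, at offers, and at waiting or halted steps, this holds by definition.
- At a curve step, it follows from $\max_\sigma u_\sigma=\lambda F$ in (3).
- At a check step, the next value is $\Gamma_i+M_i$. By (1), its mean plus the payment is $\Gamma_i+\beta_iu_\sigma$.
- At a bet, the next value is $\Gamma'+\rho F'$ with probability $1/\rho$, and $\Gamma'$ otherwise. The first identity of Lemma 2 applies.
- At a closing step, the next value has mean $\langle Z\rangle+\sum_{p,v}\max\{-Z(p,v),0\}$. The payment cancels the second term.

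Now consider a reveal step. The public history determines every $(p_i,v_i)$. No public state or action so far has depended on the current round's $j$, $B_i$ or $b_i'$. Given the public history, these variables therefore have the laws from which they were drawn. By (1) and Lemma 2, the next value has conditional mean

$$\Gamma+\sum_iM_i-\sum_i\beta_iy_i+\Big(\sum_i\beta_iy_i-\eta\prod_{i=0}^ky_i\Big).$$

The defect is thus $\eta\prod_{i=0}^ky_i$.

To bound the probability that it is nonzero, condition on the past at the start of a round. A uniform curve through the anchors has a uniform value at every $t\notin\{t_1,\dots,t_4\}$, and $t$ is independent of the learner's answer. So $p_1,\dots,p_k$ are independent and uniform.

Let $\mu$ be the fraction of $\theta\in\Theta$ with $y_1(\theta)=\dots=y_k(\theta)=1$. Two such polynomials agree at all $k$ points. Distinct multilinear polynomials agree at a uniform point with probability at most $m/q$, by the Schwartz–Zippel lemma. For independent uniform $\theta,\theta'$ we obtain

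$$(\mathbb E\mu)^2\le\mathbb E\mu^2\le\Pr[\theta(p_i)=\theta'(p_i)\text{ for }1\le i\le k]\le q^{-k}+(m/q)^k\le k^{-2k}.$$

A union bound over at most $T$ rounds, together with Lemma 3, gives total probability at most $Tk^{-k}+2^{-k-1}\le2^{-k}$.

**Part 3.** Put $n_\Sigma=|\Sigma|+1$. When $n'$ options remain, counting the current offer and $\bot$, let $\pi_b$ accept with probability $1/n'$. Elsewhere let it be uniform. Every action then has probability at least $1/n_\Sigma$. Under $\pi_b$, the audit outcomes, the bet actions and the first action are independent and uniform. We call these the *decisions*.

By Lemma 3, the halted state has the same probability under all strategies. Fix any other reachable state, with tape $\xi$, register $e$ and current masks $(b_i)$. These also determine $b_i'=\zeta_i-b_i$.

The probability of a path is a product of action probabilities, tape probabilities, and factors $\Pr[b_i\mid\zeta_i,v_i]$. By Lemma 3, the tape factors multiply to a number $P(\xi)$ that does not depend on the strategy. Hence the state has probability

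$$P(\xi)\,\widetilde P^\pi_\xi\big(e,(b_i)\big),$$

where $\widetilde P^\pi_\xi$ is the law of the process with its tape fixed to $\xi$.

Let $\underline p_i$ and $\overline p_i$ be the minimum and maximum of $\Pr[b_i\mid\zeta_i,v_i]$ over $v_i$. Changing $v_i$ leaves the law of $\zeta_i$ unchanged and reverses the bias of at most four mask entries. Therefore

$$\prod_i\frac{\overline p_i}{\underline p_i}\le\prod_{i=0}^k\Big(\frac{1+\beta_i/2}{1-\beta_i/2}\Big)^4\le\exp\Big(6\sum_i\beta_i\Big)\le\exp(7).$$

Sequential conditioning gives $\widetilde P^\pi_\xi(e,(b_i))\le\prod_i\overline p_i$ for every strategy. Under $\pi_b$ the decisions ignore the masks, and the register is a function of the decisions and the tape. Hence

$$\widetilde P^{\pi_b}_\xi(e,(b_i))\ge\widetilde P^{\pi_b}_\xi(e)\prod_i\underline p_i .$$

It remains to bound $\widetilde P^{\pi_b}_\xi(e)$ from below. The register is determined by two parities and at most seven decisions. These decisions are the first action, the previous bet, the audit in progress, and audits $0$ and $j$ in each of the two stored rounds. Take a decision sequence that produces $e$. The seven decisions agree with it with probability at least $n_\Sigma^{-7}$.

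The two parities concern different rounds. For each, if no remaining decision can affect it, it is already correct. Otherwise, condition on all but one of the decisions that affect it. The last one makes it correct with probability at least $1/n_\Sigma$. Thus $\widetilde P^{\pi_b}_\xi(e)\ge n_\Sigma^{-9}$, and $C_0=\exp(7)\,n_\Sigma^9$ suffices. ∎

### A.3 Proof of Theorem 1

**The MDPs.** Take the reachable public states of the scheme. Extend the transitions to any impossible pair $(s,z)$ by halting. Put $J=\lceil8UT/\Delta\rceil$ and $H=T+2J$.

For $\theta\in\Theta$, the MDP $\mathcal M_\theta$ starts at $x_0=s_0$. It has the scheme's states at layers $h<T$, each with reward $1/2$ for both actions. From $(s,z)$ under action $a$, it follows the scheme with probability $1-1/(T-h)$, and otherwise exits. An exit leads to a good sink with probability

$$p_\theta(s,z,a)=\frac12+\frac{f(s,a)(\theta)-\mathbb E[V(s_{h+1})(\theta)\mid s,z,a]}{8U}\in\Big[\frac14,\frac34\Big],$$

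and to a bad sink otherwise. The expectation refers to the scheme's transition.

The sinks are absorbing. In a sink, action 1 pays 0 and action 0 pays $1/2$, except that action 0 pays 1 in the good sink at layers $h\ge T$. We let $\pi_b$ be uniform in the sinks.

Let $n=2^k/8$. The family consists of all relabelings of all the $\mathcal M_\theta$, with $L=8(nH)^2$.

**Realizability and gap.** At layers $h\le T$, the bad sink has optimal value $(H-h)/2$ and the good sink has optimal value $(H-h)/2+J$. We claim that at scheme states

$$Q_h^*((s,z),a)=\frac{H-h}2+J\Big(\frac12+\frac{f(s,a)(\theta)}{8U(T-h)}\Big). \tag{4}$$

Write $\bar V=\mathbb E[V(s_{h+1})(\theta)\mid s,z,a]$ and $f=f(s,a)(\theta)$. If (4) holds at layer $h+1$, the coefficient of $J$ in the Bellman backup is

$$\frac1{T-h}\Big(\frac12+\frac{f-\bar V}{8U}\Big)+\frac{T-h-1}{T-h}\Big(\frac12+\frac{\bar V}{8U(T-h-1)}\Big)=\frac12+\frac f{8U(T-h)}.$$

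At $h=T-1$ the second term is absent and $\bar V=0$. This proves (4) by backward induction.

The gap is at least $J\Delta/(8UT)\ge1$ at scheme states and at least $1/2$ at sinks. This gives Assumption 3.

By (4), $Q^*$ does not depend on labels, and each $Q^*_h(x,a)$, viewed as a function of $\theta$, lies in $\mathcal L$. Let $d=\dim\mathcal L$. Choose $\theta_1,\dots,\theta_d$ whose evaluation functionals on $\mathcal L$ have the largest absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, every evaluation functional is a combination of these with coefficients in $[-1,1]$. Let the $i$th coordinate of $\phi(x,a)$ be the optimal action value under $\theta_i$. This gives Assumption 1.

**Coverage.** The exit time is independent of the policy, and labels are uniform given $(s,z)$. A policy that uses labels induces a randomized strategy that sees $z$. Part 3 of Proposition 1 therefore bounds the state-action ratios at scheme states by $C_0^2$. At the sinks they are at most 6, because $p_\theta\in[1/4,3/4]$. So Assumption 2 holds with $C=C_0^2$. All of $d,H,C$ are at most $q^{O(m)}=2^{O(m^2)}$.

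**Indistinguishability.** Draw $\theta$ and the relabeling uniformly. By Lemma 1, at a cost of $1/8$ in probability, we may assume that the learner sees only public states and rewards.

Define a reference process by replacing $p_\theta$ with $1/2+c(s,a)/(8U)$. This process does not depend on $\theta$. In $\mathcal M_\theta$, the exit time is independent of the scheme. Given the public history and an exit at step $h$, the good sink therefore has probability

$$\frac12+\frac{c(s_h,a_h)+D_h(\theta)}{8U}.$$

All other conditional laws of the observations are the same in the two processes. We can thus couple them until the first exit at which $D_h(\theta)\ne0$.

Each reference episode is an initial segment of a run of the scheme, under a public strategy that is independent of $\theta$. By part 2 of Proposition 1, the coupling fails with probability at most $n2^{-k}=1/8$.

In the reference process, $\hat\pi(\cdot\mid x_0)$ is independent of $\theta$. By part 1, with probability at least $1/2$ it puts mass at least $1/2$ on the worse action. That action loses at least 1, so on this event $v^{\hat\pi}\le v^*-1/2$. In the true interaction, the event has probability at least $1/2-1/8-1/8=1/4$. This is an average over the family, so some member attains it. ∎

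## Appendix B Proof of Theorem 2

Fix a layer $h$ and condition on the policies already chosen for later layers. Let $Q=Q_h^{\hat\pi}$, and let $\mathbb E_t$ denote expectation given everything before iteration $t$. We have $g_t(w)\in[-1,1]$ and

$$CH\,\mathbb E_tg_t(w)=\mathbb E_{d^D_h}\big[w(x,a)\big(Q(x,a)-Q(x,\pi_t)\big)\big]. \tag{5}$$

The definition of $\pi_t$ gives $\sum_a\pi_b(a\mid x)w_t(x,a)Q(x,a)=\bar w_t(x)Q(x,\pi_t)$ at every $x$. Hence

$$\sum_wP_t(w)\,\mathbb E_tg_t(w)=0.$$

Put $\Phi_t=\sum_w\exp\big(\alpha\sum_{t'\le t}g_{t'}(w)\big)$. Since $\alpha\le1$ and $\exp(u)\le1+u+u^2$ on $[-1,1]$, we get $\mathbb E_t\Phi_t\le(1+\alpha^2)\Phi_{t-1}$. By Markov's inequality, with probability at least $1-\delta/(2H)$,

$$\sum_tg_t(w)\le\iota/\alpha+n\alpha=2\sqrt{n\iota}\quad\text{for all }w\in\mathcal W_h.$$

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/(2H)$,

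$$\sum_t\big(\mathbb E_tg_t(w)-g_t(w)\big)\le\sqrt{2n\iota}\quad\text{for all }w\in\mathcal W_h.$$

Let $A_h(x,a)=Q(x,a)-Q(x,\hat\pi_h)$. Averaging (5) over $t$ and using both bounds gives

$$\mathbb E_{d^D_h}[wA_h]\le4CH\sqrt{\iota/n}\le\varepsilon/H\quad\text{for all }w\in\mathcal W_h.$$

With probability at least $1-\delta$, this holds at every layer. The performance difference identity (Kakade and Langford, 2002) states that $v^\pi-v^{\hat\pi}=\sum_h\mathbb E_{d^\pi_h}[A_h]$. Since $|A_h|\le H$, the $h$th term is at most $\varepsilon/H+H\|w\,d^D_h-d^\pi_h\|_1$ for every $w\in\mathcal W_h$. ∎

## Appendix C Proof of Theorem 3

**Dynamics.** The action at $x_0$ selects one of two branches. One is *safe*, and the learner does not know which. At layers $1,\dots,H-2$, each branch has public states *on* and *off*, and it starts at *on*. From *on*, action 0 leads to *on* and action 1 leads to *off*. From *off*, the next public state is uniform.

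These states carry a private bit. In the safe branch it is a fresh fair coin at each layer. In the unsafe branch it starts at 1 and updates as $z'=z\,\mathbf 1[a=0]$. After layer $H-2$, the process enters the end state of its branch, except that in the unsafe branch it enters a *trap* if $z'=1$. Relabel as in Lemma 1, with $n=2^{H-5}$ and $L=16(nH)^2$.

Let $\pi^*$ enter the safe branch and then always play 0 there. Under the uniform policy, given the branch, *on* has probability $1/2$ from layer 2 onward. So $w^*$ does not depend on labels. On its support it equals 2 at layer 0, equals 4 at layers 1 and $H-1$, and equals 8 in between. The two choices of safe branch give $\mathcal W$.

A uniform trajectory reaches the trap with probability $2^{-(H-1)}$. Couple the public data with those of a reference process that has no trap. With Lemma 1, the output is within total variation distance $1/16+1/16=1/8$ of an output that is independent of the safe branch and of the trap's rewards.

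**Family (a).** All rewards equal 1, with two exceptions that pay 0: action 1 at *on* states, and one unknown action at the trap. Every state has an action with reward 1, so $Q_h^*(x,a)$ equals the immediate reward plus $H-h-1$. There are two possibilities for $Q^*$, and $\pi^*$ is optimal.

Choose the safe branch and the trap action uniformly. With probability at least $1/4-1/8$, the output puts mass at least $1/2$ on the unsafe branch and mass at least $1/2$ on the wrong trap action. In the unsafe branch, such a policy either plays 1 at an *on* state or reaches the trap. Its expected loss is therefore at least $1/4$.

**Family (b).** Both actions at $x_0$ pay 1. Action 0 pays 1 at *on*, *off* and end states, and pays $1/4$ at the trap. Action 1 pays $3/4-h/(4H)$ at an *on* state of layer $h$, and pays 0 at *off*, end and trap states. Again $\pi^*$ is optimal.

Measure losses relative to $H-h$. Consider an unsafe *on* state with $z=1$. Action 1 loses $1/4+h/(4H)$. Action 0 loses $1/4+(h+1)/(4H)$ if $h<H-2$, and loses $3/4$ if $h=H-2$. At every other state the two action values differ by at least $1/4$. Hence $\mathrm{gap}(Q^*)\ge1/(4H)$.

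Entering the unsafe branch loses at least $1/4$. With probability at least $1/2-1/8$, the output enters it with probability at least $1/2$, and so loses at least $1/8$.

In both families, averaging gives a member on which the stated failure probability is attained. ∎
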